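# A Short Proof of Convergence for Concurrent Updates of Routing and Flow Control Variables

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider elastic sessions whose traffic is split at every node according to its destination, over prescribed loop-free paths. Nair and Manjunath proposed an algorithm that updates the session rates, link prices and routing fractions concurrently. They proved that it converges to the set of global optima of a non-convex utility maximization problem. This paper gives a short, elementary proof of their theorem. We retain their setting: utilities are strictly concave and tend to $-\infty$ at zero rate, link costs are strictly convex and tend to $+\infty$ at capacity, and prices are confined to a box containing the optimal ones. The stepsizes are vanishing and non-summable, with the routing stepsize asymptotically negligible relative to the price stepsize. The proof consists of two one-step descent estimates, one for the dual gap and one for a traffic-weighted distance to the optimal routings. It uses no differential equations, and needs neither differentiable utilities and costs nor square-summable stepsizes.**

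***Index Terms*—Multipath routing, rate control, two timescale iterations, performance difference identity.**

## I. Introduction

Consider a network in which sources choose their rates and every node decides how to divide the traffic for each destination among its outgoing links. The goal is to maximize the total utility of the sessions less the total congestion cost of the links. Since link flows involve products of rates and routing fractions, this problem is not convex.

Nair and Manjunath [1] gave a distributed algorithm for it. At each step, the sources respond to the current prices, the links adjust these prices, and the nodes shift traffic towards cheaper next hops. Their main result [1, Theorem 5] is that the iterates approach the set of global optima. In this paper, we prove that result directly from the update equations. Our proof differs from the original in the following ways.

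1) It stays in discrete time. An elementary lemma on sequences, used twice, takes the place of projected o.d.e.s and stochastic approximation theory.
2) It does not differentiate the optimal prices or the optimal value with respect to the routing. The Implicit Function Theorem is not needed.
3) One inequality, obtained by summing prices along a path, gives global optimality. No equilibria or invariant sets have to be examined.

Apart from basic facts about compactness and Euclidean projections, the only result we quote is strong duality under Slater's condition.

We first explain the main idea and discuss related work. Section II specifies the model and the algorithm, and Section III outlines the proof. Sections IV and V analyze the prices and the routing respectively. The theorem is stated and proved in Section VI.

### A. An interpretation of the routing update

Let $U(p)$ be the best objective value attainable with routing $p$. The analysis in [1] uses $U$ as a Lyapunov function. In the gradient of $U$, each node is weighted by the traffic that it *currently* carries. A node without traffic may therefore be improving its routing while $U$ stands still, possibly at a suboptimal value. Much of the work in [1] goes into showing that such a standstill must end.

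We measure instead the squared distance from an optimal routing, and weight each node by the traffic that it *would carry at that optimum*. Progress at an idle node now counts whenever the optimum uses that node. With these weights, the first-order effects of the local updates add up to the excess cost of the current routing over the optimal one. At equilibrium prices, this excess cost is at least the optimality gap.

### B. Background and Relation to Previous Work

The routing model is due to Gallager [2], the price update follows Low and Lapsley [3], and the use of two stepsize sequences follows Borkar [4]. Paganini and Mallada [5] study related node-based controllers. They show that price-gradient routing is globally stable with primal congestion control, but can oscillate with dual congestion control.

The closest work is [1] itself, which contains the only earlier proof of the theorem that we know of. That proof first shows that the optimal prices depend smoothly on the routing, and computes $\nabla U$. It identifies the equilibria of a projected o.d.e. with the optima of a path-based convex program. It then excludes other invariant sets using a further Lyapunov function, and transfers the conclusion to the iterates by two stochastic approximation theorems. We use none of these steps.

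Our main tool comes from Markov decision processes. Identity (10) below is the performance difference lemma of Kakade and Langford [6], with nodes as states and next hops as actions. Combining it with per-state estimates, weighted by the visiting frequencies of a comparison policy, is the method of Even-Dar, Kakade and Mansour [7]; see [8] for the loop-free case. The same method underlies the analysis of policy mirror descent [9], [10]. Indeed, for fixed prices, the routing update of [1] is the analogue of the projected Q-descent of [10].

Ding *et al.* [11] use such weighted distances to prove last-iterate convergence for constrained decision processes, and a recent tracking analysis appears in [12]. These two papers treat regularized or optimistic updates, which differ from those of [1].

The remaining devices are also familiar. Following the minimum of a slowly changing convex function is a classical subject, e.g., [13]. The choice of comparison point in Lemma 3 is standard in the analysis of gradient methods, e.g., [14], and Lemma 2 is a folklore argument. Our contribution is to combine these ideas into a short proof for the unmodified algorithm of [1]. Taking the weighted distance to the whole solution set lets us do so without assuming that the optimal routing is unique or uses every node.

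## II. Problem Formulation

We follow the notation of [1]. The network is a finite digraph with nodes $\mathcal N$, links $\mathcal L$ and capacities $c=(c_l)>0$. Each session $s$ in a finite set $\mathcal S$ sends at rate $x_s$ from a node $o(s)$ to a different node $d(s)$. For destination $k$, each node $i\ne k$ has a non-empty set $N(i,k)$ of permitted next hops.

(A1) For every $k$, the links $(i,j)$ with $j\in N(i,k)$ form an acyclic digraph.

Node $i$ splits its traffic for $k$ according to a vector $p_i^k=(p^k_{(i,j)},\,j\in N(i,k))$ in the probability simplex $\Omega_i^k$. The routing vector $p$ lies in the product $\Omega$ of these simplices.

It is convenient to picture a packet that picks each next hop at random with these probabilities. By (A1), it reaches its destination without repeating a node. For a packet of session $s$, let $a_{l,s}(p)$ be the probability of using link $l$, and $\alpha_{s,i}(p)$ the probability of visiting node $i$. Both are polynomials in $p$. With $A(p)=[a_{l,s}(p)]$, the vector of link flows is $A(p)x$.

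Session $s$ has utility $U_s$ and link $l$ has cost $\phi_l$.

(A2) Each $U_s$ is continuous, increasing and strictly concave on $(0,\infty)$, and tends to $-\infty$ at $0$.

(A3) Each $\phi_l$ is continuous, increasing and strictly convex on $[-\epsilon_l,c_l)$ for some $\epsilon_l>0$, and tends to $+\infty$ at $c_l$.

Let $z_l$ stand for the spare capacity of link $l$. Put $V_l(z_l)=-\phi_l(c_l-z_l)$ and $M_s=\sum_{j\in N(o(s),d(s))}c_{(o(s),j)}$, and define
$$
f(x,z)=\sum_s U_s(x_s)+\sum_l V_l(z_l),\qquad I=\prod_s[0,M_s]\times\prod_l[0,c_l+\epsilon_l].
$$
We set $f=-\infty$ when any coordinate is zero, so that $f:I\to[-\infty,\infty)$ is continuous. The problem to be solved, called (P5) in [1], is
$$
\text{max. } f(x,z)\quad\text{s.t.}\quad z+A(p)x\le c,\quad (x,z)\in I,\quad p\in\Omega. \tag{P}
$$
Denote its optimal value by $f^*$ and its solution set by $\Sigma$. Let $U(p)$ be the optimal value when $p$ is held fixed.

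For link prices $\lambda\ge0$, the Lagrangian and the dual function are
$$
L(x,z,\lambda,p)=f(x,z)+\lambda\cdot(c-z-A(p)x),\qquad D(\lambda,p)=\max_{(x,z)\in I}L(x,z,\lambda,p).
$$
The maximizer is unique (Lemma 1), and is denoted by $(\mathsf x(\lambda,p),\mathsf z(\lambda,p))$. The prices are driven by
$$
G(\lambda,p)=c-\mathsf z(\lambda,p)-A(p)\mathsf x(\lambda,p).
$$
As in [1], they are kept in a box $\Lambda=\{\lambda:0\le\lambda\le\varsigma\}$, where $\varsigma>0$ is chosen as follows.

(A4) For every $p\in\Omega$, the box $\Lambda$ contains a minimizer of $D(\cdot,p)$ over $\lambda\ge0$.

Let $q_i^k(\lambda,p)$ be the expected price of a packet's path from $i$ to $k$. The routing is driven by the next-hop costs
$$
F_i^k(\lambda,p)=\big(\lambda_{(i,j)}+q_j^k(\lambda,p),\ j\in N(i,k)\big),
$$
which are polynomials in $(\lambda,p)$. By definition $q_k^k=0$, and for $i\neq k$ and $s\in\mathcal S$,
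$$
q_i^k(\lambda,p)=F_i^k(\lambda,p)\cdot p_i^k,\qquad q_{o(s)}^{d(s)}(\lambda,p)=\sum_l\lambda_l\,a_{l,s}(p). \tag{1}
$$

Write $\mathcal P_K$ for the Euclidean projection onto $K$. Starting from any $(\lambda[0],p[0])\in\Lambda\times\Omega$, the algorithm [1, Eq. (21)] is
$$
\begin{aligned}
x[n]&=\mathsf x(\lambda[n],p[n]),\qquad z[n]=\mathsf z(\lambda[n],p[n]),\\
\lambda[n+1]&=\mathcal P_\Lambda\big(\lambda[n]-b[n]\,G(\lambda[n],p[n])\big),\\
p_i^k[n+1]&=\mathcal P_{\Omega_i^k}\big(p_i^k[n]-m[n]\,F_i^k(\lambda[n],p[n])\big).
\end{aligned}\tag{2}
$$

(A5) The stepsizes are positive, $b[n]\to0$, $m[n]/b[n]\to0$ and $\sum_n m[n]=\infty$.

Note that (A5) implies $m[n]\to0$ and $\sum_n b[n]=\infty$.

We assume (A1)–(A5) throughout. They all hold under the hypotheses of [1]. That paper further requires $U_s$ and $\phi_l$ to have continuous, non-vanishing second derivatives, and both stepsize sequences to be square-summable.

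## III. Solution Approach

We will show that both of the non-negative quantities
$$
\Delta(\lambda,p):=D(\lambda,p)-U(p)\qquad\text{and}\qquad f^*-U(p)
$$
tend to zero along the iterates. The first measures how far the prices are from being optimal for the current routing. The second measures how far that routing is from being optimal.

Two lemmas prepare for this. The first collects routine facts about (P) and its dual, and is proved in Appendix A.

*Lemma 1:*

(a) The values $U(p)$ and $f^*$ are finite and attained, and $\Sigma$ is compact.

(b) The maximizer $(\mathsf x,\mathsf z)$ is unique and continuous in $(\lambda,p)$. Hence $G$ is continuous. Also, for $\lambda,\mu\ge0$,
$$
D(\mu,p)\ge D(\lambda,p)+G(\lambda,p)\cdot(\mu-\lambda). \tag{3}
$$

(c) Boxes satisfying (A4) exist, and for any such box,
$$
U(p)=\min_{\lambda\in\Lambda}D(\lambda,p). \tag{4}
$$

(d) $D$, $U$ and $\Delta$ are Lipschitz continuous on $\Lambda\times\Omega$.

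The second lemma turns a one-step estimate into convergence. It is proved in Appendix B.

*Lemma 2:* Let $\Psi,h:K\to[0,\infty)$ be continuous functions on a compact set $K$, with the same zeros. Let $\gamma_n>0$, $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$. If a sequence $y_n\in K$ satisfies
$$
\Psi(y_{n+1})\le\Psi(y_n)-\gamma_n h(y_n)+o(\gamma_n), \tag{5}
$$
then $\Psi(y_n)\to0$ and $h(y_n)\to0$.

In the next two sections, we study a single step of (2). We write $\lambda,p,b,m$ for the values at time $n$, and $\lambda^+,p^+$ for those at time $n+1$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$. Since $G$ and the $F_i^k$ are bounded on $\Lambda\times\Omega$ and projections are non-expansive,
$$
\|\lambda^+-\lambda\|=O(b),\qquad \|p^+-p\|=O(m)=o(b). \tag{6}
$$

## IV. Transport Layer: The Link Prices

This section shows that the prices keep up with the routing. All we need to know about the routing here is that it moves slowly, as recorded in (6).

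*Lemma 3:* $\Delta(\lambda[n],p[n])\to0$.

*Proof:* Abbreviate $G=G(\lambda,p)$ and $\Delta=\Delta(\lambda,p)$. We have
$$
\begin{aligned}
\Delta(\lambda^+,p^+)&=\Delta(\lambda^+,p)+o(b)\\
&\le\Delta+G(\lambda^+,p)\cdot(\lambda^+-\lambda)+o(b)\\
&=\Delta+G\cdot(\lambda^+-\lambda)+o(b).
\end{aligned}\tag{7}
$$
The first line uses (6) and Lemma 1(d), and the second uses (3) at the point $\lambda^+$. The third uses (6) and the uniform continuity of $G$ on $\Lambda\times\Omega$.

The point $\lambda^+$ minimizes $\|\mu-\lambda+bG\|^2$ over $\mu\in\Lambda$. Expanding the square gives
$$
G\cdot(\lambda^+-\lambda)\le G\cdot(\mu-\lambda)+\frac{\|\mu-\lambda\|^2}{2b}\qquad\forall\ \mu\in\Lambda. \tag{8}
$$
Let $\lambda^*$ attain the minimum in (4). Then $G\cdot(\lambda^*-\lambda)\le-\Delta$ by (3). Let $R=\|\varsigma\|$ be the diameter of $\Lambda$, and put $\theta=b\Delta/R^2$. As $\Delta$ is bounded, $\theta\in[0,1]$ for large $n$.

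With $\mu=\lambda+\theta(\lambda^*-\lambda)$, the right side of (8) is at most $-\theta\Delta+\theta^2R^2/(2b)=-b\Delta^2/(2R^2)$. Substituting in (7),
$$
\Delta(\lambda^+,p^+)\le\Delta-b\,\frac{\Delta^2}{2R^2}+o(b).
$$
Now apply Lemma 2 on $\Lambda\times\Omega$ with $\Psi=\Delta$, $h=\Delta^2/(2R^2)$ and $\gamma_n=b[n]$. ■

## V. Network Layer: The Routing Fractions

For a solution $\sigma=(\tilde x,\tilde z,\tilde p)\in\Sigma$, let
$$
t_i^k(\sigma)=\sum_{s:\,d(s)=k}\tilde x_s\,\alpha_{s,i}(\tilde p)
$$
be the traffic for $k$ that passes through $i$ at that solution. These weights are non-negative, continuous and bounded on $\Sigma$. Sums over $i,k$ below run over all pairs with $i\ne k$.

The following inequality serves as our substitute for convexity.

*Lemma 4:* For every $\sigma=(\tilde x,\tilde z,\tilde p)\in\Sigma$ and $(\lambda,p)\in\Lambda\times\Omega$,
$$
\sum_{i,k}t_i^k(\sigma)\,F_i^k(\lambda,p)\cdot(p_i^k-\tilde p_i^k)\ \ge\ f^*-D(\lambda,p). \tag{9}
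$$

*Proof:* Fix a session $s$, let $k=d(s)$, and evaluate $q_i^k$ and $F_i^k$ at $(\lambda,p)$. Route a packet of $s$ according to $\tilde p$. Along its path $r$, we have the telescoping sum
$$
\sum_{(i,j)\in r}\big(q_i^k-\lambda_{(i,j)}-q_j^k\big)=q_{o(s)}^k-\sum_{l\in r}\lambda_l .
$$
Given that the packet visits $i\ne k$, the term for the link leaving $i$ has mean $q_i^k-F_i^k\cdot\tilde p_i^k$. By (1), this equals $F_i^k\cdot(p_i^k-\tilde p_i^k)$. Taking expectations, and using (1) on the right as well,
$$
\sum_{i\ne k}\alpha_{s,i}(\tilde p)\,F_i^k\cdot(p_i^k-\tilde p_i^k)=\sum_l\lambda_l\big(a_{l,s}(p)-a_{l,s}(\tilde p)\big). \tag{10}
$$
Multiplying by $\tilde x_s$ and summing over $s$ shows that the left side of (9) is $\lambda\cdot(A(p)\tilde x-A(\tilde p)\tilde x)$. Since $\lambda\ge0$ and $A(\tilde p)\tilde x\le c-\tilde z$, this is at least
$$
\lambda\cdot\big(A(p)\tilde x+\tilde z-c\big)=f^*-L(\tilde x,\tilde z,\lambda,p)\ge f^*-D(\lambda,p).\qquad ■
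$$

Our Lyapunov function for the routing is
$$
W(p)=\min_{\sigma=(\tilde x,\tilde z,\tilde p)\in\Sigma}\ \frac12\sum_{i,k}t_i^k(\sigma)\,\|p_i^k-\tilde p_i^k\|^2. \tag{11}
$$
It is continuous, being the minimum of a jointly continuous function over a compact set.

*Lemma 5:* $U(p[n])\to f^*$.

*Proof:* We first check that $W$ and $f^*-U$ have the same zeros. If $U(p)=f^*$, then $p$ is the routing of some solution, so $W(p)=0$. Conversely, if $W(p)=0$, then for the minimizing $\sigma$ we have $p_i^k=\tilde p_i^k$ whenever $t_i^k(\sigma)>0$. The left side of (9) is then zero for every $\lambda\in\Lambda$. So (4) gives $U(p)\ge f^*$, and equality follows.

Now consider a step of (2), and let $\sigma$ attain the minimum in (11) at the current routing $p$. Since projections are non-expansive,
$$
\tfrac12\|(p^+)_i^k-\tilde p_i^k\|^2\le\tfrac12\|p_i^k-\tilde p_i^k\|^2-m\,F_i^k(\lambda,p)\cdot(p_i^k-\tilde p_i^k)+O(m^2).
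$$
Multiply by $t_i^k(\sigma)$ and sum. The resulting left side is at least $W(p^+)$, so Lemma 4 gives
$$
\begin{aligned}
W(p^+)&\le W(p)-m\big(f^*-D(\lambda,p)\big)+O(m^2)\\
&=W(p)-m\big(f^*-U(p)\big)+m\,\Delta(\lambda,p)+O(m^2).
\end{aligned}
$$
The last two terms are $o(m)$ by Lemma 3 and (A5). Apply Lemma 2 on $\Omega$ with $\Psi=W$, $h=f^*-U$ and $\gamma_n=m[n]$. ■

## VI. Convergence of the Concurrent Updates

We can now prove the theorem of Nair and Manjunath.

*Theorem 1:* Assume (A1)–(A5). For every $(\lambda[0],p[0])\in\Lambda\times\Omega$, the distance from the iterate $(x[n],z[n],p[n])$ of (2) to the solution set $\Sigma$ of (P) tends to zero.

*Proof:* The iterates stay in a compact set. It therefore suffices to show that $(\bar x,\bar z,\bar p)\in\Sigma$ for each limit point $(\bar x,\bar z,\bar\lambda,\bar p)$ of $(x[n],z[n],\lambda[n],p[n])$.

By Lemmas 3 and 5 and continuity,
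$$
D(\bar\lambda,\bar p)=U(\bar p)=f^*.
$$
Hence (P) has a solution $(\tilde x,\tilde z,\bar p)$ with routing $\bar p$. Its feasibility implies
$$
L(\tilde x,\tilde z,\bar\lambda,\bar p)\ge f^*=D(\bar\lambda,\bar p),
$$
so $(\tilde x,\tilde z)$ maximizes $L(\cdot,\cdot,\bar\lambda,\bar p)$ over $I$. By Lemma 1(b), this maximizer is unique and equals $(\mathsf x(\bar\lambda,\bar p),\mathsf z(\bar\lambda,\bar p))=(\bar x,\bar z)$. Thus $(\bar x,\bar z,\bar p)=(\tilde x,\tilde z,\bar p)\in\Sigma$. ■

## VII. Conclusion

Under (A1)–(A5), the convergence of the concurrent update scheme follows from two estimates. Up to negligible errors, a price step reduces the dual gap, and a routing step reduces a weighted distance to the optimal routings. The non-convexity of (P) is handled entirely by Lemma 4, whose weights are the node traffic levels at an optimum. As in [1], the conclusion is convergence to the set of optima. We make no claim that the routing vector converges to a single point when there are several.

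## Appendix A
## Proof of Lemma 1

The function $f$ is finite and strictly concave on the convex set $I_+=\{(x,z)\in I:x>0,\ z>0\}$, and equals $-\infty$ elsewhere on $I$. Fix $(x^0,z^0)\in I_+$ with $z^0=c/3$ and $\sum_s x_s^0\le\min_l c_l/3$. Since $0\le a_{l,s}(p)\le1$,
$$
c-z^0-A(p)x^0\ge c/3>0\qquad\forall\ p\in\Omega. \tag{12}
$$

(a) Whether or not $p$ is fixed, the feasible set is compact. By (12), it contains a point at which $f$ is finite. The claims follow from the continuity of $f$.

(b) $L(\cdot,\cdot,\lambda,p)$ attains its maximum on $I$. Every maximizer lies in $I_+$, where $L$ is strictly concave in $(x,z)$, so there is only one.

If $(\lambda_j,p_j)\to(\lambda,p)$, then by continuity of $L$, every limit point of the corresponding maximizers is a maximizer at $(\lambda,p)$. Uniqueness and the compactness of $I$ give continuity.

Finally, the right side of (3) equals $L(\mathsf x(\lambda,p),\mathsf z(\lambda,p),\mu,p)$, which is at most $D(\mu,p)$.

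(c) We use Slater's strong duality theorem [15, Section 28] in the following form. Let $f$ be a real-valued concave function on a convex set $X\subseteq\mathbb R^d$, and let $g$ be an affine vector-valued map with $g(y)>0$ for some $y\in X$. If $v=\sup\{f(y):y\in X,\ g(y)\ge0\}$ is finite, then
$$
v=\min_{\lambda\ge0}\ \sup_{y\in X}\big(f(y)+\lambda\cdot g(y)\big),
$$
and the minimum is attained.

By (a) and (12), this applies with $X=I_+$ and $g=c-z-A(p)x$. It gives $U(p)=\min_{\lambda\ge0}D(\lambda,p)$, which is (4) under (A4). Any minimizer $\lambda^*$ satisfies
$$
f^*\ge D(\lambda^*,p)\ge f(x^0,z^0)+\lambda^*\cdot c/3
$$
by (12). The minimizers are thus bounded uniformly in $p$, and every sufficiently large box satisfies (A4).

(d) The polynomial $\lambda\cdot(c-z-A(p)x)$ is Lipschitz on the compact set $I\times\Lambda\times\Omega$. So the functions $L(x,z,\cdot,\cdot)$ with $(x,z)\in I_+$ share a Lipschitz constant. This constant is inherited by their maximum $D$, and then by the minimum $U$ in (4). Hence $\Delta=D-U$ is Lipschitz too. ■

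## Appendix B
## Proof of Lemma 2

Fix $\varepsilon>0$. By compactness, there is $\delta>0$ such that $h\ge2\delta$ on $\{\Psi\ge\varepsilon\}$. From some index $n_0$ on, the error term in (5) is at most $\min(\delta\gamma_n,\varepsilon)$. For $n\ge n_0$, therefore,
$$
\begin{aligned}
\Psi(y_n)\ge\varepsilon&\ \Rightarrow\ \Psi(y_{n+1})\le\Psi(y_n)-\delta\gamma_n,\\
\Psi(y_n)<\varepsilon&\ \Rightarrow\ \Psi(y_{n+1})<2\varepsilon.
\end{aligned}
$$
Since $\Psi\ge0$ and $\sum_n\gamma_n=\infty$, the first implication forces $\Psi(y_n)<\varepsilon$ for some $n\ge n_0$. By induction, the two implications then keep $\Psi(y_n)$ below $2\varepsilon$ at all later times. Thus $\Psi(y_n)\to0$.

Every limit point of $y_n$ is consequently a zero of $\Psi$, and so of $h$. By compactness, $h(y_n)\to0$. ■
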